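# On a Short Proof of Familywise Error Control for Local Significant Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ni, Yao and Gao locate the regions where two samples differ by sorting bi-directional masked $p$-values. Their main theorem bounds the familywise error rate of this exploration. This work proves that theorem in two elementary steps, without filtrations, stopping times, negative binomial laws or a case analysis. The argument involves only the regions without differences, so one of the two original independence assumptions can be dropped. We also give a short proof of the companion theorem on test power and type-I error. Finally, we show that the error control holds asymptotically for the actual sample statistics, with no assumption on the independence of the $p$-values.

## 1 Introduction

A two-sample test decides whether two samples share one distribution, and mean embeddings at a few test locations give a fast way of doing so [2, 3]. In practice one also wants to know where the distributions differ. This requires a test in each of many regions, and hence control of the *familywise error rate* (FWER), the probability of reporting some region that has no difference.

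Zhou et al. [1] gave such a procedure and proved its FWER control in their Theorem 5, which we regard as their main theorem. The procedure builds on the masking of $p$-values by Lei and Fithian [4] and on the interactive test of Duan, Ramdas and Wasserman [5]. Its proof inherits the machinery of [5], which allows an analyst to revise the order of the hypotheses during the test. The order in [1], however, is computed only once.

Several earlier arguments deal with a single ordering. The shortest we know for an order based on masked statistics is that of Janson and Su [6, Lemma 2], who dominate the number of false knockoff selections by a negative binomial variable. Hommel and Kropf [7] and Finos and Farcomeni [8] also test in order until a given number $v$ of non-rejections. For such rules, a first false rejection must occur among the first $v$ true hypotheses; see Guo and He [9, Section 7.4] for a prespecified order. Goeman's closed-testing interpretation, reported in [5, Appendix C], is closely related. We borrow this counting idea, as well as the principle from [4, 5] that a masked null $p$-value is independent of its hidden bit.

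Our contributions are the following:

- We prove [1, Theorem 5] by computing the probability of one event that involves only the null regions. The proof quotes no lemma, and it needs no independence between null and non-null regions.
- We prove the power bounds and the type-I error of [1, Theorem 4] from a symmetry and two monotonicity inequalities.
- We extend the FWER bound from the Gaussian model used in [1] to the sample statistics, asymptotically and for any fixed ridge parameter.

Section 2 treats the bi-directional test, and Section 3 states the main theorem. Section 4 compares proofs and examines the assumptions, and Section 5 concludes. Appendix A contains all proofs, with the main one in A.2.

## 2 The Bi-Directional Test for Two Samples

We condition throughout on the training data. Thus the embedding into $[0,1]^\ell$, the regions, the nonzero inference directions and the parameter $\beta\in[1,2]$ are fixed. Write $[s]=\{1,\dots,s\}$, and let $\Phi$ be the standard Gaussian distribution function. Let $\chi^2_\ell(\cdot)$ be the upper tail function of the $\chi^2_\ell$ distribution, and let $c_a$ be its upper $a$-quantile, with $c_0=\infty$ and $c_1=0$.

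**The test and its null model**

Take independent i.i.d. testing samples of sizes $m$ and $n$ from the embedded distributions $\hat{\mathbb P}$ and $\hat{\mathbb Q}$. Let $\bar x,\bar y$ be their means and $S$ their pooled covariance matrix. For a ridge parameter $\epsilon\ge0$ and an inference direction $F$, put

$$
Z=\sqrt{\frac{mn}{m+n}}\,(S+\epsilon I)^{-1/2}(\bar x-\bar y),\qquad
U=\chi^2_\ell(\|Z\|^2),\qquad
W=\begin{cases}\beta&\text{if }F^\top Z\ge0,\\ 2-\beta&\text{if }F^\top Z<0.\end{cases}
\tag{1}
$$

The bi-directional test of [1, Eqn. (7)] at level $\alpha$ is $h=\mathbb I[U\le W\alpha]$.

We call a pair $(U,W)\in(0,1]\times\{\beta,2-\beta\}$ a *directed $p$-value*. It is *calibrated* if $U$ is uniform, $W$ is independent of $U$, and $E[W]=1$.

If $Z\sim\mathcal N(0,I)$, then the pair in (1) is calibrated. Indeed, $\|Z\|^2$ is $\chi^2_\ell$, and the map $Z\mapsto-Z$ preserves the law of $Z$, fixes $U$, and almost surely sends $W$ to $2-W$.

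**Test power and type-I error**

The analysis in [1] treats $Z$ as exactly $\mathcal N(\theta,I)$, where $\theta$ is the population counterpart of $Z$, so that $\theta=0$ when the embedded means agree. At finite sample sizes this is only a central limit approximation, and we therefore state it as a hypothesis. Put

$$
\lambda=\|\theta\|^2,\qquad b=F^\top\theta/\|F\|,\qquad \xi=\Pr[F^\top Z\ge0]=\Phi(b).
$$

The formulas in [1] have $\sqrt\ell$ in place of $\|F\|$, which is its value for $F\in\{-1,+1\}^\ell$. Let $q(a)$ be the power, at noncentrality $\lambda$, of the level-$a$ F-test with $\ell$ and $k=m+n-1-\ell\ge1$ degrees of freedom.

**Theorem 1** ([1, Theorem 4]). *Let $Z\sim\mathcal N(\theta,I)$, $\alpha\in(0,1)$ and $\beta\alpha\le1$. Then $\Pr[h=1]=\alpha$ if $\theta=0$, and*

$$
\Pr[h=1]\ \ge\
\begin{cases}
q(\beta\alpha)\,\xi+\Phi\big(-\sqrt{c_{(2-\beta)\alpha}}-b\big)&\text{if }b>0,\\[3pt]
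q((2-\beta)\alpha)\,(1-\xi)+1-\Phi\big(\sqrt{c_{\beta\alpha}}-b\big)&\text{if }b<0.
\end{cases}
$$

For $\beta=2$, the test is of the type introduced by Follmann [10]. Our proof splits $Z$ along $F$, as [1] does. It then uses the classical arguments of Chebyshev and of Neyman and Pearson, and needs no inequality between ratios of Gaussian tails.

## 3 Error Control for Local Significant Differences

**The exploration**

Let $\mathcal B_1,\dots,\mathcal B_s$ be disjoint regions with inference directions $F_1,\dots,F_s$. Applying (1) to the testing points in $\mathcal B_i$ gives $Z_i$ and $(U_i,W_i)$. Fix $0<p\le\alpha_*<1$ with $\beta p<1$, where $p$ is the parameter $p_*$ of [1]. The local test and the masked $p$-value are

$$
h_i=\mathbb I[U_i\le W_ip],\qquad
g_i=\min\left\{\frac{U_i}{W_i},\ \frac{p(1-U_i)}{1-W_ip}\right\},
\tag{2}
$$

where $U_i/0=\infty$. Comparing both entries with $p$ shows that $g_i$ equals the first entry when $h_i=1$, and the second when $h_i=0$.

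Sort the regions by increasing $g_i$, breaking ties by index. Let $d(t)$ count the regions with $h_i=0$ among the first $t$. The rule of [1, Eqn. (11)] takes the largest $t^*\in\{0,\dots,s\}$ such that

$$
d(t^*)+1\le \frac{\ln(1-\alpha_*)}{\ln(1-p)},
$$

and reports those of the first $t^*$ regions that have $h_i=1$. Let $v\ge1$ be the integer part of the right-hand side, so that $(1-p)^v\ge1-\alpha_*$. Since $d$ is nondecreasing,

$$
\mathcal B_i\text{ is reported}\iff h_i=1\text{ and fewer than }v\text{ regions with }h_j=0\text{ precede }\mathcal B_i.
\tag{3}
$$

**The main theorem**

Let $N\subseteq[s]$ index the *null regions*, on which the two local distributions agree. In the Gaussian model of [1], each null region has $Z_i\sim\mathcal N(0,I)$, so its directed $p$-value is calibrated.

**Theorem 2** ([1, Theorem 5], without its second condition). *If the directed $p$-values of the null regions are calibrated and mutually independent, then*

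$$
\mathrm{FWER}\ \le\ 1-(1-p)^{\min\{v,|N|\}}\ \le\ \alpha_*.
$$

*The directed $p$-values of the other regions may have any law, and may depend arbitrarily on those of the null regions.*

The independence assumed here is the first condition of [1, Theorem 5], with each $p$-value understood to carry its direction. The original proof uses it in this sense when it takes the null $h_i$ to be independent. Section 4 shows that the directions cannot be left unrestricted.

For jointly Gaussian null statistics, it suffices to assume that the $U_i$ alone are independent. The identity $\operatorname{Cov}(\|Z_i\|^2,\|Z_j\|^2)=2\|E[Z_iZ_j^\top]\|_{\mathrm{Frob}}^2$ then forces the $Z_i$ to be independent.

**From the model to the samples**

Because the proof of Theorem 2 ignores the non-null regions, it passes easily to a limit. We set $(U_i,W_i)=(1,\beta)$ whenever (1) is undefined, for instance in an empty region.

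**Corollary 3.** *Fix $\epsilon\ge0$. Suppose that each null region has positive probability under both $\hat{\mathbb P}$ and $\hat{\mathbb Q}$, and that its local distribution has a nonsingular covariance matrix. Then the exploration computed from the testing samples satisfies*

$$
\limsup_{m,n\to\infty}\mathrm{FWER}\le\alpha_*.
$$

Neither calibration nor independence of the $p$-values is assumed in this corollary.

## 4 Comparisons and Examples

**Comparisons with earlier proofs**

The proof in [1, Appendix A.5] uses seven lemmas, five of them quoted from [5]. It introduces two filtrations and several stopping indices. It then establishes negative binomial domination three times: under the global null, in the presence of non-null regions, and given the masked $p$-values.

The argument of Janson and Su [6] is much closer to ours. It concerns fair signs, and it takes their conditional independence from Barber and Candès [11]. To apply it here, one would first need Step 1 of our proof. One would then condition on the order of all regions, identify a truncated negative binomial count under the global null, and argue that inserting non-null regions can only hasten the stop. Our Step 2 replaces these three stages by one event inclusion and one product. The saving over [6] is smaller than that over [1], but it shows directly why the second independence condition is unnecessary.

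Both [5] and [6] also bound the probability of several false reports, and [5] permits interactive orders. Neither feature is part of the theorem considered here.

**Parameter analysis**

*The first bound in Theorem 2 is attained.* If all regions are null, then (3) reports any region among the first $\min\{v,s\}$ that has $h_i=1$. The inclusion in Step 2 of the proof is then an equality.

*The directions must enter the independence condition.* Take two null regions, $\beta=2$, $p<1/2$ and $\alpha_*=2p-p^2$, so that $v=2$. Let $U_1,U_2$ be independent and uniform, and let an independent fair coin choose $(W_1,W_2)$ from $(2,0)$ and $(0,2)$. Both pairs are calibrated, yet $\mathrm{FWER}=2p>\alpha_*$.

*The condition $\beta p<1$ is implicit in [1].* At $\beta p=1$, a denominator in (2) vanishes. If $\beta p>1$, a null region with $W_i=\beta$ has $h_i=1$ and almost surely $g_i<0$, so it is reported. With $s$ independent null regions, the FWER is then at least $1-2^{-s}$, which exceeds $\alpha_*$ for large $s$.

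## 5 Conclusion

The error control of the exploration rests on two facts. Weights of mean one keep a null test independent of its masked $p$-value, and the first $v$ null regions block all later ones unless one of them has $h_i=1$. It would be interesting to obtain a finite-sample rate in Corollary 3 when the number of regions grows with the samples.

## A Detailed Proofs

### A.1 Proof of Theorem 1

If $\theta=0$, then $(U,W)$ is calibrated, and $\Pr[U\le W\alpha]=\alpha E[W]=\alpha$.

Now let $b>0$, and put $R=\|Z\|$ and $Y=F^\top Z/\|F\|\sim\mathcal N(b,1)$. We claim that

$$
\Pr[R^2\ge c_a,\ Y\ge0]\ \ge\ \xi\,\Pr[R^2\ge c_a]\ \ge\ \xi\, q(a)\qquad\text{for }a\in[0,1].
\tag{4}
$$

This is trivial for $a\in\{0,1\}$, so assume $0<a<1$.

For the first inequality, note that $R^2-Y^2$ is independent of $Y$. Hence $\Pr[R^2\ge c_a\mid Y]=f_1(|Y|)$ for a nondecreasing function $f_1$. The densities of $Y$ at $y$ and $-y$ have ratio $e^{2by}$. Hence the conditional probability of $Y\ge0$ given $|Y|$ is $f_2(|Y|)$, where $f_2(y)=1/(1+e^{-2by})$ is also nondecreasing. For an independent copy $Y'$ of $Y$,

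$$
\big(f_1(|Y|)-f_1(|Y'|)\big)\big(f_2(|Y|)-f_2(|Y'|)\big)\ge0.
$$

Taking expectations gives $E[f_1(|Y|)f_2(|Y|)]\ge E[f_1(|Y|)]\,E[f_2(|Y|)]$, which is the first inequality.

For the second inequality, realize the F-statistic as $(R^2/\ell)/(C/k)$ with an independent $C\sim\chi^2_k$. Let $\psi(R)$ be the probability, given $R$, that the level-$a$ F-test rejects. The likelihood ratio of $R$ under mean $\theta$ against mean $0$ is

$$
\Lambda(r)=e^{-\lambda/2}E\big[e^{r\theta^\top u}\big]=e^{-\lambda/2}E\big[\cosh(r\theta^\top u)\big],
$$

where $u$ is uniform on the unit sphere. This is nondecreasing in $r\ge0$, so

$$
\big(\mathbb I[R^2\ge c_a]-\psi(R)\big)\big(\Lambda(R)-\Lambda(\sqrt{c_a})\big)\ge0.
$$

Take expectations under mean $0$. Both tests have level $a$, so the term containing $\Lambda(\sqrt{c_a})$ vanishes. What remains is $\Pr[R^2\ge c_a]-q(a)\ge0$ under mean $\theta$. This proves (4).

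Up to a null set, the test rejects on the two disjoint events $\{R^2\ge c_{\beta\alpha},\,Y\ge0\}$ and $\{Y<-\sqrt{c_{(2-\beta)\alpha}}\}$. Adding their probabilities and using (4) gives the bound for $b>0$. For $b<0$, apply the same argument to $-Y$, with the levels $\beta\alpha$ and $(2-\beta)\alpha$ exchanged. $\square$

### A.2 Proof of Theorem 2

**Step 1: a null test is independent of its masked $p$-value.** Let $i\in N$ and $0\le a<p$. By (2) and calibration,

$$
\begin{aligned}
\Pr[h_i=1,\ g_i\le a]&=\Pr[U_i\le W_ia]=p\cdot\frac ap,\\
\Pr[h_i=0,\ g_i\le a]&=\Pr\Big[1-U_i\le(1-W_ip)\frac ap\Big]=(1-p)\cdot\frac ap.
\end{aligned}
$$

Thus $g_i$ is uniform on $[0,p]$, and $h_i$ is a Bernoulli$(p)$ variable independent of it. Since the null regions are mutually independent, $(h_i)_{i\in N}$ is an i.i.d. Bernoulli$(p)$ family independent of $(g_i)_{i\in N}$.

**Step 2: only the first $v$ null regions matter.** Let $J$ index the first $\min\{v,|N|\}$ null regions in the order. Suppose that $h_j=0$ for all $j\in J$. Every null region outside $J$ is then preceded by $v$ regions with $h_j=0$, so (3) reports no null region, inside or outside $J$. Hence

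$$
\{\text{some null region is reported}\}\ \subseteq\ \mathcal E:=\{h_j=1\text{ for some }j\in J\}.
\tag{5}
$$

The set $J$ is a function of $(g_i)_{i\in N}$ alone. By Step 1,

$$
\Pr[\mathcal E]=1-(1-p)^{\min\{v,|N|\}}\le1-(1-p)^v\le\alpha_*.\qquad\square
$$

### A.3 Proof of Corollary 3

We first record a deterministic property of the exploration.

**Lemma 4.** *If some of the $U_i$ are decreased while all $W_i$ stay fixed, then every reported region remains reported.*

*Proof.* Let $\mathcal B_i$ be reported. After the change, $h_i$ is still $1$, and $g_i=U_i/W_i$ has not increased. A region with $h_j=0$ after the change also had $h_j=0$ before it, and $g_j=p(1-U_j)/(1-W_jp)$ has not decreased. If such a region precedes $\mathcal B_i$ now, it therefore did so before. The claim follows from (3). $\square$

**Proof of Corollary 3.** Choose a sequence of sample sizes that attains the limit superior and along which $m/(m+n)$ converges. For $i\in N$, let $\mu_i$ and $\Sigma_i$ be the mean and covariance of the common local distribution. Let $m_i,n_i$ be the local sample sizes, $\bar x_i,\bar y_i$ the local means, and $S_i$ the local pooled covariance. By the law of large numbers, $S_i\to\Sigma_i$ in probability, and $r_i=m_i/(m_i+n_i)$ converges in probability to a constant.

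Under either embedded distribution, the bounded vectors $\mathbb I[x\in\mathcal B_i](x-\mu_i)$, $i\in N$, are centered. They are uncorrelated because the regions are disjoint. By the multivariate central limit theorem, Slutsky's theorem and the independence of the two samples, the vectors

$$
A_i=\sqrt{m_i}\,\Sigma_i^{-1/2}(\bar x_i-\mu_i),\qquad
A_i'=\sqrt{n_i}\,\Sigma_i^{-1/2}(\bar y_i-\mu_i)\qquad(i\in N)
$$

converge jointly in distribution to independent standard Gaussian vectors. Hence the vectors $G_i=\sqrt{1-r_i}\,A_i-\sqrt{r_i}\,A_i'$ converge jointly to independent $\Gamma_i\sim\mathcal N(0,I)$. Moreover,

$$
Z_i=(S_i+\epsilon I)^{-1/2}\Sigma_i^{1/2}G_i.
$$

With probability tending to one, $G_i$ is defined and $S_i$ is invertible. On this event put $U_i^0=\chi^2_\ell(\|S_i^{-1/2}\Sigma_i^{1/2}G_i\|^2)$, and otherwise put $U_i^0=U_i$. Since $(S_i+\epsilon I)^{-1}\preceq S_i^{-1}$, we have $U_i^0\le U_i$. By Lemma 4 and the deterministic inclusion (5),

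$$
\mathrm{FWER}\le\Pr[\mathcal E^0],
$$

where $\mathcal E^0$ is the event $\mathcal E$ computed from $(U_i^0,W_i)_{i\in N}$.

By the continuous mapping theorem, these pairs converge jointly to the directed $p$-values of the $\Gamma_i$ with respect to the nonzero directions $\Sigma_i^{1/2}(\Sigma_i+\epsilon I)^{-1/2}F_i$. The limiting pairs are independent, and they are calibrated by Section 2.

The indicator of $\mathcal E$ is a continuous function of the null pairs, except where $U_i=W_ip$ for some $i$ or $g_i=g_j$ for some $i\ne j$. These exceptions have probability zero in the limit, because the $U_i$ are then uniform and, by Step 1 of A.2, the $g_i$ are independent and uniform. Therefore

$$
\Pr[\mathcal E^0]\ \longrightarrow\ 1-(1-p)^{\min\{v,|N|\}}\le\alpha_*.\qquad\square
$$
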